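\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\dist}{\mathrm{dist}}
\begin{document}
\mainmatter
\title{On the Convergence to Equilibrium from Random Graphs in Basic Network Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the dynamics of the basic network creation game of \cite{ADHL10}, in which a node may swap one of its edges to lower the sum of its distances to the other nodes. Best responses are known to converge on trees. On general graphs they can cycle, and there are equilibria of unbounded diameter. We show that neither obstacle arises from a typical initial graph with degrees between 3 and a constant. Let the initial graph be uniformly random with any such degree sequence, and let the nodes play best responses in a uniformly random order, repeated in every round, breaking ties without knowledge of the order. Then, with high probability, the dynamics stop within \emph{two rounds}. The final network has diameter 2, so it is socially optimal, and one node is adjacent to all the others with at most one exception.

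The proof shows that, on these graphs, global distance costs can be compared through a local quantity, the size of a small vicinity. As a result, the very first swap creates a hub that attracts the later players. The original game thereby produces essentially the spanning star that was obtained in \cite{NPRS13} by replacing distances with local costs.
\end{abstract}

\section{Introduction}

Many communication networks have no designer. Their links are chosen by the nodes, and each node cares only about the service it receives. \emph{Network creation games} model this situation and predict that the network will settle in an equilibrium, where no node gains by changing its links. Two questions decide how useful this prediction is. Do nodes that act on their own reach an equilibrium in reasonable time? And if they do, is it a good network?

In the game of Fabrikant et al.\ \cite{FLMPS03}, a node pays for the links it buys and for the sum of its distances to all other nodes. Best responses in that game are NP-hard to compute. This led Alon et al.\ \cite{ADHL10} to the \emph{basic network creation game}, where links have no price and the only move is a \emph{swap}, in which a node replaces one incident edge by another. We consider the sum version, in which the cost of a node is its sum of distances. Its equilibria on $n$ nodes have diameter $2^{O(\sqrt{\log n})}$ \cite{ADHL10}. Recently, Alimi et al.\ \cite{ABGL26} constructed equilibria of diameter $\Theta(\sqrt{\log n/\log\log n})$ in which almost all pairs of nodes are at maximum distance. An equilibrium can therefore be far from optimal.

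The dynamics are also badly behaved in the worst case. Lenzner \cite{L11} proved that improving swaps converge if the initial graph is a tree, but that best responses can cycle on general graphs. Kawald and Lenzner \cite{KL13} found cycles in several related games, and Yoshimura and Yamauchi \cite{YY19} obtained a similar contrast between trees and general graphs for players with local information. However, the simulations in \cite{KL13}, for the asymmetric swap game and the greedy buy game, converged within $O(n)$ steps. Those authors suggested that non-convergence is confined to a small set of pathological instances. To our knowledge, no theorem of this kind has been proved for the basic game.

Nikoletseas, Panagopoulou, Raptopoulos and Spirakis \cite{NPRS13} pointed out that no uncoordinated way of reaching an equilibrium of the basic game was known, and that its costs depend on the entire graph. They responded by changing the game. In their \emph{Local Cost Network Creation Game}, a node maximizes the sum of the degrees of its neighbors. That game has an exact potential and leads to spanning stars. This raises the question of whether the same behavior is already present in the original game.

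\subsection{Our Contribution}

We answer this question positively for almost all initial graphs with degrees between 3 and a constant $\Delta$. Fix any such degree sequence and choose the initial graph uniformly at random among those that have it. Random $d$-regular graphs, for every fixed $d\geq 3$, are a special case. The players take turns in a uniformly random order, repeated in every round, and play best responses. Ties are broken arbitrarily, except that the first player does not know who follows. In Theorem \ref{main} we prove that, with high probability, \emph{the dynamics stop within two rounds, in a socially optimal equilibrium of diameter 2}. The average distance thus falls from $\Theta(\log n)$ to less than 2 in fewer than $2n$ swaps. Even a central planner would need $n/2-O(1)$ swaps to reach diameter 2.

The proof also explains why the original game and the local game of \cite{NPRS13} agree. Theorem \ref{local} shows that, on a random graph which has been modified in not too many places, sums of distances can be compared by comparing the sizes of $k$-vicinities. We deduce that the vertex $h$ chosen by the first player gains a lead, and that all but $\Delta+2$ players connect to $h$ during the first round. After $\Delta$ turns, $h$ is the unique vertex of maximum degree, so it is also the target that the local game prescribes.

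The main difficulty is that every player also deletes an edge. The deletions depend on the whole history, and they could leave a large region so far from $h$ that it becomes the better target. We let an adversary choose them. In a cubic graph this adversary removes up to two thirds of the original edges, while the players who have not yet moved pass through a critical percolation phase. We show that it nevertheless cannot keep much of the graph far from $h$, because a player with two edges into a distant region can delete only one of them.

\subsection{Organization of the Paper}

Section \ref{model} defines the dynamics, states the main theorem and gives two preliminary lemmas. In Section \ref{hub} we prove the local criterion for comparing costs and use it to show that a hub emerges. Section \ref{reach} follows the dynamics from there to equilibrium. Section \ref{conclusions} lists some open problems.

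\subsection{Notation}

All graphs have vertex set $V$, with $|V|=n$, or are induced subgraphs of such graphs. The \emph{cost} of $u$ in $G$ is $W_G(u)=\sum_z \dist_G(u,z)$, which is infinite if $G$ is disconnected. The \emph{$k$-vicinity} of $u$ is $B^G_u(k)=\{z:\dist_G(u,z)\leq k\}$. Its size is $b^G_u(k)$, which is 0 for $k<0$. Note that
\begin{equation}\label{costsum}
W_G(u)=\sum_{j\geq 0}\left(n-b^G_u(j)\right).
\end{equation}
Two graphs are \emph{$m$-close}, for an integer $m\geq1$, if their edge sets differ in at most $m$ pairs. We write $x_+=\max\{x,0\}$ and $\lambda=\ln n$. Implicit constants depend only on $\Delta$, and $n$ is assumed to be large. An event holds \emph{with high probability} (whp) if its probability tends to 1 as $n\to\infty$.

\section{Best Response Dynamics on Random Graphs}\label{model}

\subsection{The Model and the Main Theorem}

A \emph{swap} of player $u$ replaces an edge $\{u,w\}$ by a non-edge $\{u,v\}$. We call $v$ its \emph{target} and say that $u$ \emph{swaps to} $v$. The \emph{options} of $u$ in $G$ are $G$ itself and the graphs produced by one swap of $u$. At its turn, $u$ does nothing if $G$ is an option of minimum cost, and otherwise moves to an option of minimum cost. A graph in which no player would move is a \emph{sum-swap equilibrium} (SSE).

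We always have $W_G(u)\geq 2(n-1)-\deg(u)$, with equality exactly when $B^G_u(2)=V$, and a swap of $u$ preserves $\deg(u)$. So every graph of diameter 2 is an SSE. It also minimizes the social cost $\sum_u W_G(u)$ among graphs with the same number of edges.

Fix $\Delta\geq 3$. Let $(d_v)_{v\in V}$ be integers with $3\leq d_v\leq\Delta$ and even sum $M$, and let $G_0$ be a uniformly random simple graph with these degrees. Let $u_1,\ldots,u_n$ be a uniformly random ordering of $V$, independent of $G_0$. In every \emph{round} the players take one turn each, in this order. We denote by $G_t$ the graph after $t$ turns. For $t\leq n$ we put $S_t=\{u_1,\ldots,u_t\}$ and $U_t=V\setminus S_t$. Ties between best swaps may be broken by an adversary, with one restriction: given $G_0$ and $u_1$, the choice in the very first turn is independent of the rest of the order.

\begin{theorem}\label{main}
For every fixed $\Delta\geq3$ and all degree sequences as above, whp the first player performs a swap, and its target $h$ has the following properties.
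\begin{description}
\item[A.] In the first round, all but at most $\Delta+2$ players swap to $h$.
\item[B.] Before the end of the second round, the dynamics reach a graph of diameter 2 in which $\deg(h)\geq n-2$. This graph is an SSE of minimum social cost.
\end{description}
\end{theorem}

The number of swaps is optimal up to a constant factor among all ways of reaching diameter 2. Indeed, vertices that are incident to no new edge must be pairwise within distance 2 in $G_0$, so there are at most $\Delta^2+1$ of them.

We divide the first round at two times $t_0$ and $t_1$, defined by
\[
k_0=\lceil 20\log_2\lambda\rceil,\qquad t_0=(\Delta+1)^{k_0+4},\qquad t_1=\lceil n/t_0^3\rceil .
\]
Thus $\lambda^{40}\leq t_0\leq\lambda^{O(1)}$. We also set $\Delta'=2\Delta+2$ and $R_0=\lfloor\frac12\log_{\Delta'+1}n\rfloor$.

\subsection{Some First Results}

The first lemma is deterministic. It says that a vertex attracts every player if it is close to most of the graph and all other degrees are bounded.

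\begin{lemma}\label{attract}
Let $G$ be connected, let $u\neq h$ be vertices and put $a(z)=\dist_G(h,z)$.
\begin{description}
\item[A.] Player $u$ has an option $H$ in which it is adjacent to $h$ and $\dist_H(u,z)\leq a(z)+1$ for all $z$.
\item[B.] In every option $H'$ in which $u$ is not adjacent to $h$, we have $\dist_{H'}(u,z)\geq\min\{a(z)+2,\dist_{H'-h}(u,z)\}$ for all $z$ (the second term is infinite for $z=h$).
\item[C.] If all vertices other than $h$ have degree at most $\Delta'$ and $\sum_z(a(z)+2-R_0)_+\leq n/2$, then $u$ is adjacent to $h$ in each of its options of minimum cost.
\end{description}
\end{lemma}
\begin{proof}
\emph{Part (A.):} If $u$ is adjacent to $h$, take $H=G$. Otherwise replace the first edge $\{u,w\}$ of a shortest $u$--$h$ path by $\{u,h\}$. A shortest path from $h$ to $z$ in $G$ either avoids $u$, or continues from $u$ without using $\{u,w\}$. The bound follows in both cases.

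\emph{Part (B.):} If a shortest $u$--$z$ path of $H'$ visits $h$, it takes at least two steps to get there. Its remainder avoids $u$ and so is a path of $G$.

\emph{Part (C.):} The option $H$ costs at most $W_G(h)+n$. For $H'$ as in part (B.), the graph $H'-h$ has maximum degree at most $\Delta'+1$, so at most $\sqrt n$ of its vertices are at distance less than $R_0$ from $u$. Hence
\[
W_{H'}(u)\geq\sum_z\min\{a(z)+2,R_0\}-R_0\sqrt n\geq W_G(h)+\tfrac32 n-R_0\sqrt n>W_H(u).
\]
\qed
\end{proof}

We will use the \emph{pairing model}, in which $v$ receives $d_v$ half-edges and all $M$ half-edges are matched uniformly at random. We need three standard facts.
\begin{itemize}
\item[(F1)] The resulting multigraph is simple with probability bounded away from 0, and conditioned on this it is distributed as $G_0$ \cite{B80,W99}. So whp statements transfer to $G_0$.
\item[(F2)] The $k$-vicinity of a given vertex fails to induce a tree with probability $O(\Delta^{2k}/n)$. Indeed, exploring it takes $O(\Delta^k)$ pairings, each of which closes a cycle with probability $O(\Delta^k/n)$.
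\item[(F3)] There is a constant $\alpha>0$ such that whp every set $A$ of at most $n/2$ vertices has at least $\alpha|A|$ edges leaving it \cite{BKW14}.
\end{itemize}
By (F3), $G_0$ is connected whp. Then so is every $G_t$, because no player moves to an option of infinite cost.

\begin{lemma}\label{robust}
Whp the following holds for every graph $K$ obtained from $G_0$ by deleting edges that have an endpoint in $S_{t_1}$. At most one component of $K$ has $\lambda$ or more vertices, and all components have diameter $O(\lambda)$. Consequently, every connected graph obtained from $K$ by adding edges at a single vertex has diameter $O(\lambda)$.
\end{lemma}
\begin{proof}
Fix $G_0$ satisfying (F3). It has at most $n(e\Delta)^x$ connected sets $A$ of size $x$. The probability that $S_{t_1}$ contains at least $\alpha x/(2\Delta)$ of the vertices in or adjacent to a given $A$ is at most $2^{(\Delta+1)x}(t_1/n)^{\alpha x/(2\Delta)}$. Since $t_1/n\to0$, whp this happens for no connected $A$ with $x\geq\lambda$.

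Every connected set with $\lambda\leq|A|\leq n/2$ then keeps at least $\alpha|A|/2$ outgoing edges in $K$. In a component with at least $\lambda$ vertices, every vicinity therefore reaches size $\lambda$ within $\lceil\lambda\rceil$ steps, and then grows by a factor $1+\alpha/(2\Delta)$ per step until its size exceeds $n/2$. Any two such vicinities intersect. \qed
\end{proof}

\section{The Emergence of a Hub}\label{hub}

\subsection{The Growth of $k$-Vicinities}

Define $g_0(\theta)=\frac1n\sum_v\theta^{d_v}$ and $g_1(\theta)=\frac1M\sum_vd_v\theta^{d_v-1}$ on $[0,1]$, and let $\nu=g_1'(1)\in[2,\Delta-1]$. Put
\[
\varphi=g_0\circ g_1\circ g_0^{-1},\qquad \Psi(x)=n\left(1-\varphi(1-x/n)\right)\quad(0\leq x\leq n).
\]
Since $g_0'$ is proportional to $g_1$, we have $\varphi'(g_0(\theta))=g_1'(\theta)\,g_1(y)/y$, where $y=g_1(\theta)$. This is a polynomial in $\theta$ with nonnegative coefficients and bounded degree, and it equals $\nu$ at $\theta=1$. Hence $\Psi$ is increasing, concave and $\nu$-Lipschitz, with $\Psi(0)=0$ and $\Psi(n)=n$, and
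\begin{equation}\label{psi}
x\leq\Psi(x)\leq\nu x,\qquad \Psi(x)=\nu x-O(x^2/n).
\end{equation}
The growth of vicinities in the pairing model is a classical subject (see, e.g., \cite{HHM05}). We need a version that holds simultaneously for all the graphs that the players might create.

\begin{lemma}\label{growth}
Whp, for every $m\geq1$, every $H$ that is $m$-close to $G_0$, every vertex $u$ and all $0\leq j\leq2\lambda^2$, the sizes $b(j)=b^H_u(j)$ satisfy
\[
|b(j+1)-\Psi(b(j))|\leq\lambda^3\left(\sqrt{m\,b(j)}+m\right).
\]
\end{lemma}
\begin{proof}
We work in the pairing model. Fix $m$, the vertex $u$, and the pairs to be added and deleted. For given $m$ there are at most $n^{3m+1}$ choices. Let $X$ be the set of at most $2m$ vertices in these pairs, and write $B(i)=B^H_u(i)$.

In stage $i=0,1,\ldots$ we pair all half-edges of $B(i)$ that are still free. This determines $B(i+1)$. Just before stage $i$, let $M_i$ be the number of free half-edges and $\rho_i$ the fraction of them that lie outside $B(i)$ (take $\rho_i=0$ if $M_i=0$). Let $N_{i,d}$ be the number of vertices $v\notin B(i)$ with $d_v=d$. All half-edges outside $B(i)\cup X$ are free, so
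\begin{equation}\label{free}
\rho_iM_i=\sum_d dN_{i,d}+O(m).
\end{equation}

Given the past, the free half-edges are matched uniformly. Any $c\leq\Delta$ of them outside $B(i)$ all avoid being paired into $B(i)$ with probability $\rho_i^c+O(1/M_i)$. A vertex outside $B(i)\cup X$ stays outside $B(i+1)$ exactly when all its half-edges do so. The number of such vertices of degree $d$ thus has mean $\rho_i^dN_{i,d}+O(m)$, and $M_{i+1}$ has mean $\rho_i^2M_i+O(1)$.

Both counts are determined by at most $\Delta b(i)$ pairings, and they change by $O(1)$ when two pairs exchange partners. So the martingale that exposes these pairings has bounded differences (cf.\ \cite{W99}). By Azuma's inequality, each count is within $O(\sqrt{m\lambda b(i)})$ of its mean with probability at least $1-n^{-10m}$. By the union bound, whp this holds for all our choices and all $i\leq2\lambda^2$.

Fix $j\leq2\lambda^2$ and let $E=\lambda^2(\sqrt{m\lambda b(j)}+m)$. Let $\theta_i=\rho_0\cdots\rho_{i-1}$, and let $n_d$ be the number of vertices with $d_v=d$. Since $\rho_i\leq1$, the errors of the stages at most add up. For $i\leq j+1$ we get
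\[
N_{i,d}=n_d\theta_i^d+O(E),\qquad M_i=M\theta_i^2+O(E),\qquad n-b(i)=ng_0(\theta_i)+O(E).
\]
Substituting in (\ref{free}) gives $\theta_j|\theta_{j+1}-g_1(\theta_j)|=O(E/n)$. Both $\theta_{j+1}$ and $g_1(\theta_j)$ lie in $[0,\theta_j]$, where $g_0'\leq\Delta\theta_j$. Therefore $g_0(\theta_{j+1})=\varphi(g_0(\theta_j))+O(E/n)$. As $\varphi$ is $\nu$-Lipschitz, $b(j+1)=\Psi(b(j))+O(E)$, which implies the claim. \qed
\end{proof}

\subsection{A Local Criterion for Comparing Costs}

We can now compare two global costs by looking at one vicinity in each graph.

\begin{theorem}\label{local}
Whp the following holds. Let $H$ and $H'$ be $m$-close to $G_0$, with $\mathrm{diam}(H)\leq\lambda^2$. Let $u\in V$, $0\leq k\leq\lambda^2$ and $0<\eta\leq1$, and suppose that $b=b^H_u(k)$ satisfies
\[
\frac{m\lambda^{16}}{\eta^2}\leq b\leq\frac{\eta n}{\lambda^3}\qquad\text{and}\qquad b^{H'}_u(k)\leq\frac b{1+\eta}.
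\]
Then $W_H(u)<W_{H'}(u)$.
\end{theorem}
\begin{proof}
Assume the conclusion of Lemma \ref{growth}. Put $b'=b/(1+\eta)$, $q=\lfloor\lambda^2\rfloor$ and $\varepsilon=3\eta/\lambda^5$. For $x\geq b/2$ we have $\lambda^3(\sqrt{mx}+m)\leq\varepsilon x\leq\varepsilon\Psi(x)$. By concavity, $\Psi(cx)\geq c\Psi(x)$ for $0\leq c\leq1$. Writing $\Psi^i$ for the $i$-th iterate, induction on $i\leq q$ gives
\[
b^H_u(k+i)\geq(1-\varepsilon)^i\Psi^i(b),\qquad \max\{b',b^{H'}_u(k+i)\}\leq(1+\varepsilon)^i\Psi^i(b').
\]
Let $F=\sum_{i=0}^{q-1}\Psi^i$. In (\ref{costsum}), the terms of $W_H(u)$ with $j\geq k+q$ vanish. Hence
\[
W_{H'}(u)-W_H(u)\geq F(b)-F(b')-kb-O(q^2\varepsilon n)=F(b)-F(b')-O(\eta n/\lambda).
\]
The function $F$ is increasing and concave, and $b=(1+\eta)b'\leq\nu b'\leq n$. So
\[
F(b)-F(b')\geq\frac\eta\nu\left(F(\nu b')-F(b')\right)\geq\frac\eta\nu\left(F(\Psi(b'))-F(b')\right)=\frac\eta\nu\left(\Psi^q(b')-b'\right).
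\]
By (\ref{psi}), the iterates of $b'$ grow by a factor of at least $3/2$ until they reach $\Omega(n)$, and they never decrease. Thus $F(b)-F(b')=\Omega(\eta n)$, which outweighs the error term. \qed
\end{proof}

\subsection{The First Turns}

Many vertices of $G_0$ may be almost equally attractive. In a regular graph nearly all of them are. The next lemma shows that a single swap breaks the symmetry.

\begin{lemma}\label{first}
Whp the players $u_1,\ldots,u_{t_0}$ all swap to the same vertex $h$.
\end{lemma}
\begin{proof}
Let $\ell=\lfloor\frac1{100}\log_\Delta n\rfloor$. Let $v^*$ be a vertex, chosen as a function of $G_0$, whose $\ell$-vicinity in $G_0$ has the maximum size $b^*$. By (F2) and the randomness of the order, whp the $10\ell$-vicinities of $u_1,\ldots,u_{t_0}$ in $G_0$ induce trees, are pairwise disjoint, and avoid $v^*$. If $u_1$ swaps to a vertex $h$, then by our restriction on ties, whp the vicinities of $u_2,\ldots,u_{t_0}$ also avoid $h$. We assume these events and the conclusions of the preceding results.

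\emph{Step 1: Sizes of vicinities.} Let $P=\lambda^3t_0=\lambda^{O(1)}$, and let $b(j)$ be the vicinity sizes of any vertex in any graph that is $2t_0$-close to $G_0$. For $j\leq\ell+1$ we have $b(j)\leq(4t_0+1)\Delta^{\ell+2}\leq\sqrt n$. Lemma \ref{growth} and (\ref{psi}) then give $b(j+1)=\nu b(j)+O(P\sqrt{b(j)})$, so $\sqrt{b(j+1)}=\sqrt{\nu b(j)}+O(P)$. Summing a geometric series,
\begin{equation}\label{roots}
\sqrt{b(j')/\nu^{j'}}=\sqrt{b(j)/\nu^{j}}+O(P\nu^{-j/2})\qquad(0\leq j\leq j'\leq\ell+1).
\end{equation}
Taking $j=0$ shows that $b(j')=O(P^2\nu^{j'})$. Squaring (\ref{roots}) now yields
\begin{equation}\label{scale}
b(j)=\nu^{j-\ell}b(\ell)+O(P^2\nu^{\ell/2})\qquad\text{for all integers }j\leq\ell,
\end{equation}
where the case $j<0$ follows from the bound on $b(\ell)$.

Let $u\in S_{t_0}$. Each edge at $u$ starts a \emph{branch} of the tree around $u$. Delete from $G_0$ all edges at $u$ but one, and consider the vicinities of $u$. All degrees in $G_0$ are at least 3, so $b(j_0)\geq2^{j_0}\geq P^3$ for $j_0=\lceil3\log_2P\rceil$. By (\ref{roots}), $b(\ell)\geq\nu^{\ell-j_0}$. Set $\sigma=\nu^{\ell-j_0-3}$, which is $\nu^\ell/\lambda^{O(1)}$. The error in (\ref{scale}) is $o(\sigma)$, and so $b(\ell-1)-b(\ell-2)\geq\sigma$. In other words,
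\begin{equation}\label{branch}
\text{every branch at $u$ has at least $\sigma$ vertices at distance exactly $\ell-1$ from $u$.}
\end{equation}
Put $\delta=\sigma/100$.

\emph{Step 2: Comparing targets.} Let $0\leq t<t_0$, suppose that the first $t$ players swapped to $h$, and let $u=u_{t+1}$. The tree around $u$ is still intact. Fix a neighbor $w$ of $u$, let $G^-=G_t-\{u,w\}$, and write $B^-$ and $b^-$ for vicinities in $G^-$. The parts of the tree on the two sides of $\{u,w\}$ both have more than $\lambda$ vertices. By Lemma \ref{robust}, $G^-$ is therefore connected, with diameter $O(\lambda)$.

Consider the options $G^-+\{u,v\}$, where $v=w$ stands for doing nothing. In such an option the $(\ell+1)$-vicinity of $u$ is $B^-_u(\ell+1)\cup B^-_v(\ell)$. Define the \emph{value} of $v$ as
\[
\mathrm{val}(v)=|B^-_v(\ell)\setminus B^-_u(\ell+1)|.
\]
If $\mathrm{val}(v')\geq\mathrm{val}(v)+\delta$, then $u$ strictly prefers $v'$ to $v$. This follows from Theorem \ref{local} with $k=\ell+1$, $m=2t_0$ and $\eta=\delta/b\geq\lambda^{-O(1)}$, because the size $b$ of the larger vicinity lies between $\delta=n^{\Omega(1)}$ and $\sqrt n$.

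We prove by induction that $u$ swaps to $h$ and that afterwards
\begin{equation}\label{lead}
b^{G_{t+1}}_h(\ell)\geq b^{G_{t+1}}_v(\ell)+\sigma/4\qquad\text{for all }v\neq h.
\end{equation}
If $t=0$, then $\mathrm{val}(v^*)=b^*$ for every $w$, whereas (\ref{branch}) gives $\mathrm{val}(w)\leq b^{G_0}_w(\ell)-\sigma\leq b^*-\sigma$. So $u_1$ does swap, and its target $h$ has $\mathrm{val}(h)\geq b^*-\delta$. If $t\geq1$, then $h$ is at distance more than $10\ell$ from $u$. For every $w$ we thus have $\mathrm{val}(h)=b^{G_t}_h(\ell)$, while $\mathrm{val}(v)\leq b^{G_t}_v(\ell)$ for all $v$. By the induction hypothesis, $u$ swaps to $h$. In both cases, for the neighbor $w$ that $u$ actually drops,
\begin{equation}\label{nearopt}
\mathrm{val}(h)\geq\max_v b^{G_t}_v(\ell)-\delta.
\end{equation}

\emph{Step 3: The lead of $h$.} It remains to derive (\ref{lead}). Write $b^+$ for vicinity sizes in $G_{t+1}=G^-+\{u,h\}$, and let $\gamma=b^-_h(\ell)$. By (\ref{nearopt}), the sets $B^-_h(\ell)$ and $B^-_u(\ell+1)$ share at most $\delta$ vertices. From (\ref{nearopt}) and (\ref{branch}) we obtain
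\[
b^+_h(\ell)\geq\gamma+b^-_u(\ell-1)-\delta,\qquad b^-_v(\ell)\leq\gamma+\delta\ \text{ for all }v,\qquad b^-_u(\ell)\leq\gamma+\delta-\sigma.
\]
Let $v\neq h$ and $i=\dist_{G^-}(v,u)$. A shortest path from $v$ can enter the new edge only at the endpoint that is nearer to $v$. We distinguish three cases.
\begin{enumerate}
\item Suppose $\dist_{G^-}(v,h)\leq i$. Then $b^+_v(\ell)\leq b^-_v(\ell)+b^-_u(\ell-2)$, and $b^-_u(\ell-2)\leq b^-_u(\ell-1)-\sigma$ by (\ref{branch}). So $h$ leads by at least $\sigma-2\delta$.
\item Suppose $1\leq i<\dist_{G^-}(v,h)$. Then $b^+_v(\ell)\leq b^-_v(\ell)+b^-_h(\ell-1-i)$. In $G^-$ the vertex $u$ still has two branches, and one of them does not contain $v$. Applying (\ref{branch}) to that branch gives $b^-_u(\ell-1)\geq b^-_v(\ell-1-i)+\sigma$. By (\ref{scale}),
\[
b^+_h(\ell)-b^+_v(\ell)\geq(1-\nu^{-1-i})\left(\gamma-b^-_v(\ell)\right)+\sigma-\delta-o(\sigma)\geq\sigma-2\delta-o(\sigma).
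\]
\item Suppose $v=u$. Then $b^+_u(\ell)\leq b^-_u(\ell)+b^-_h(\ell-1)$, and by (\ref{scale}),
\[
b^+_h(\ell)-b^+_u(\ell)\geq(1-\nu^{-1})\left(\gamma-b^-_u(\ell)\right)-\delta-o(\sigma)\geq\tfrac12(\sigma-\delta)-\delta-o(\sigma).
\]
\end{enumerate}
Each of the three bounds exceeds $\sigma/4$, which completes the induction. \qed
\end{proof}

From time $t_0$ on, the advantage of $h$ is visible at radius $O(\log\log n)$.

\begin{lemma}\label{middle}
Whp the players $u_1,\ldots,u_{t_1}$ all swap to $h$.
\end{lemma}
\begin{proof}
Call $v\in S_t$ \emph{good at time $t$} if its $2k_0$-vicinity in $G_0$ induces a tree and contains no other vertex of $S_t$. For $T\leq2t_1$, each $u_i\in S_T$ fails to be good at time $T$ with probability $O(\Delta^{4k_0}/n+\Delta^{2k_0}T/n)=O(1/t_0)$. By Markov's inequality, whp at most $T/4$ vertices fail, for every power of two $T\leq2t_1$. Then at least $t/2$ vertices are good at every time $t\leq t_1$. Also, whp none of $u_2,\ldots,u_{t_1}$ equals $h$ or is adjacent to $h$ in $G_0$.

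Suppose that the first $t$ players swapped to $h$, where $t_0\leq t<t_1$. Let $u=u_{t+1}$, which is not adjacent to $h$ in $G_t$. The $k_0$-vicinities in $G_0$ of the good vertices are disjoint trees, and each has lost only one edge, at its root. Hence
\[
x:=b^{G_t}_h(k_0+1)\geq\tfrac t2\,2^{k_0}\geq\tfrac t2\lambda^{20}.
\]
Let $H$ be the option of $u$ from Lemma \ref{attract}.A, let $H'$ be any option in which $u$ is not adjacent to $h$, and put $k=k_0+3$. In these graphs, all vertices other than $h$ have degree at most $\Delta+1$. So $x\leq b^H_u(k)\leq(t+\Delta+2)t_0=O(n/t_0^2)$. Parts A and B of Lemma \ref{attract}, together with Lemma \ref{growth} and (\ref{psi}), give
\[
b^H_u(k)\geq b^{G_t}_h(k_0+2)\geq(2-o(1))x,\qquad b^{H'}_u(k)\leq x+t_0=(1+o(1))x.
\]
By Lemma \ref{robust}, $H$ has diameter $O(\lambda)$. Theorem \ref{local} with $m=2t+2$ and $\eta=1/2$ shows that $W_H(u)<W_{H'}(u)$, so $u$ swaps to $h$. The lemma follows by induction, starting from Lemma \ref{first}. \qed
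\end{proof}

\section{Reaching Equilibrium}\label{reach}

Later in the round the graph is no longer close to $G_0$, and we use Lemma \ref{attract}.C instead of Theorem \ref{local}. We must therefore show that few vertices are far from $h$. We first prove two properties of $G_0$ and the order which do not involve the dynamics. By \emph{$U_t$-distance} we mean distance in the induced subgraph $G_0[U_t]$.

\subsection{Thin Vicinities}

Call $z\in U_t$ \emph{$r$-thin at time $t$} if some vertex is at $U_t$-distance exactly $r$ from $z$, but at most $r^{5/4}n/(10t)$ vertices are within $U_t$-distance $r$ of $z$. The next lemma says that such path-like vicinities are rare at all times, including those at which $G_0[U_t]$ is near its percolation threshold. The use of the breadth-first queue to compare the height and the size of a branching process is known; see, e.g., \cite{A19}.

\begin{lemma}\label{thin}
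Whp, for every integer $r$ with $\lambda^{1/20}\leq r\leq n^{1/20}$, at most $T_r=ne^{-r^{1/10}}+n^{1/3}$ vertices are $r$-thin at some time $t\geq t_1$.
\end{lemma}
\begin{proof}
We use the pairing model, and generate the order by sorting independent uniform labels from $[0,1]$. Let $U(s)$ be the set of vertices with label above $s$. Put $L(s)=r^{5/4}t_0^3$ for $s\leq1/5$ and $L(s)=r^{5/4}$ otherwise, and let $L=L(0)=r^{O(1)}$. For a fixed vertex $z$, let $\mathcal E_s$ be the event that $z\in U(s)$, and that its $r$-vicinity in $G_0[U(s)]$ has at most $L(s)$ vertices, one of which is at distance exactly $r$. Whp at least $n/10$ labels are below $1/5$. In that case, a vertex that is $r$-thin at some time $t\geq t_1$ satisfies $\mathcal E_s$ for some $s$.

Let $s^*=1-1/(2\Delta)$. We claim that for each $s\leq s^*$,
\begin{equation}\label{fixed}
\Pr(\mathcal E_s)\leq e^{-r^{1/9}}+O(L^2/n).
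\end{equation}
Explore from $z$ in breadth-first order inside $U(s)$, stopping if more than $L$ vertices are found. Except with probability $O(L^2/n)$, the exploration can be coupled with a branching process. The root has $\mathrm{Bin}(d_z,1-s)$ children. Every other individual has $\xi\sim\mathrm{Bin}(d^*-1,1-s)$ children, where $d^*\geq3$ is the degree at a uniformly random half-edge. Let $X_j$ be the size of generation $j$. We distinguish two cases.

\begin{enumerate}
\item Let $s\leq1/5$. Given $X_j>0$ and the degrees in generation $j$, the variable $X_{j+1}$ is $\mathrm{Bin}(N,p)$ with $N\geq2X_j$ and $p\geq4/5$. Using $\frac1x\leq\frac1{x+1}+\frac3{(x+1)(x+2)}$ for $x\geq1$, the conditional expectation of $X_{j+1}^{-1}\mathbf 1_{X_{j+1}>0}$ is at most
\[
\frac1{(N+1)p}+\frac3{(N+1)(N+2)p^2}\leq\frac{N+5}{(N+1)(N+2)p^2}\leq\frac{6}{5Np^2}\leq\frac{15}{16X_j}.
\]
Hence $\Pr(0<X_r\leq L)\leq L(15/16)^r\leq e^{-r^{1/9}}$.

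\item Let $1/5<s\leq s^*$. After its first step, the length of the breadth-first queue follows a random walk with steps $\xi-1$. It equals $X_j$ when generation $j-1$ has been processed. If $X_r>0$ and $\sum_{j\leq r}X_j\leq r^{5/4}$, the walk visits $J=[1,2r^{1/4}]$ at least $r/2$ times in its first $r^{5/4}$ steps.

Both $\Pr(\xi=0)$ and $\Pr(\xi>0)$ are bounded away from 0. By the Kolmogorov--Rogozin inequality \cite{R61}, a sum of $i$ steps then takes any given value with probability $O(i^{-1/2})$. So from any starting point, the expected number of visits to $J$ in $r^{5/4}$ steps is at most $Cr^{7/8}$, for a constant $C$. By Markov's inequality and the strong Markov property, each further block of $\lceil2Cr^{7/8}\rceil$ visits occurs with conditional probability at most $1/2$. Thus $r/2$ visits have probability $2^{-\Omega(r^{1/8})}\leq e^{-r^{1/9}}$.
\end{enumerate}
This proves (\ref{fixed}).

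To treat all $s$ together, take a grid of $O(L)$ points in $[0,s^*]$ that contains $0$, $1/5$ and $s^*$ and has mesh at most $1/(4\Delta L)$. Fix the graph and reveal the labels in increasing order. Suppose that $\mathcal E_s$ first occurs at some $s\leq s^*$. The labels of the at most $L$ vertices in the vicinity of $z$ are then uniform in $(s,1]$. With probability at least $1/2$ they all exceed the first grid point $s'\geq s$, and then $\mathcal E_{s'}$ holds. So the probability that $\mathcal E_s$ occurs for some $s\leq s^*$ is at most $O(L)$ times the bound (\ref{fixed}). If $\mathcal E_s$ occurs for some $s>s^*$, then $z$ starts a path of length $r$ in $U(s^*)$, which has probability at most $\Delta^r(2\Delta)^{-r}=2^{-r}$.

The expected number of vertices that ever satisfy $\mathcal E_s$ is therefore $O(Lne^{-r^{1/9}}+L^3)$. Since $r^2L^3\leq n^{0.29}$, this is at most $T_r/r^2$. Markov's inequality and a union bound over $r$ finish the proof. \qed
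\end{proof}

\subsection{Large Regions Cannot Be Cut Off}

Let $R_1=\lfloor n^{0.494}\rfloor$. Given $t$ and an integer $R$, call $z\in U_t$ \emph{long} if some vertex is at $U_t$-distance exactly $\lfloor R/2\rfloor$ from it. Call $Z\subseteq U_t$ \emph{admissible} if its members are at pairwise $U_t$-distance more than $R$, and all but at most $\Delta'$ of them are long. Let $Y(Z)$ be the set of vertices within $U_t$-distance $R$ of $Z$.

\begin{lemma}\label{double}
Whp the following hold for all $t_1\leq t\leq n$, all $R_0-4\leq R\leq R_1$ and every vertex $y$.
\begin{description}
\item[A.] If $Z$ is admissible and $|Y(Z)|\geq nR^{-1.01}$, then some vertex of $S_t\setminus\{y\}$ has two $G_0$-neighbors in $Y(Z)$.
\item[B.] If $R=R_1$ and $z$ is long, then $|Y(\{z\})|\geq nR^{-1.01}$.
\end{description}
\end{lemma}
\begin{proof}
Let $\kappa=t/n$ and $r=\lceil R^{1/10}\rceil$. Note that $1/\kappa\leq\lambda^{O(1)}\leq R^{O(1)}$ and $nR^{-1.01}\geq n^{0.501}$. Let $Z'$ be the set of long members of an admissible $Z$. From each $z\in Z'$ take a shortest path of length $\lfloor R/2\rfloor$ in $G_0[U_t]$, and mark every $(2r+1)$-th vertex on it, omitting the last $r$ positions. This gives at least $R/(5r)$ marks per path. The $r$-vicinities in $G_0[U_t]$ of all marked vertices are disjoint subsets of $Y(Z)$, and each contains a vertex at distance exactly $r$ from its center. On the event of Lemma \ref{thin}, at most $T_r$ marked vertices are thin, so
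\begin{equation}\label{marks}
|Z'|\,\frac R{5r}\leq\frac{10\kappa|Y(Z)|}{r^{5/4}}+T_r.
\end{equation}

\emph{Part (A.):} Let $N=|Y(Z)|\geq nR^{-1.01}$. Then $T_r\leq\kappa N/r^{5/4}$, because the right side is at least $n/R^{O(1)}$ and also at least $n^{0.43}$. By (\ref{marks}),
\[
|Z|\leq\zeta+\Delta',\qquad\text{where }\zeta=55\kappa NR^{-1.025}.
\]
Since $n/\zeta=R^{O(1)}$, the number of vertex sets of at most this size is bounded by
\begin{equation}\label{entropy}
(n+1)^{\Delta'}(en/\zeta)^\zeta=\exp\left(O(\lambda+\zeta\ln R)\right).
\end{equation}

Now fix the order, the parameters $t,R,y,N$, and any set $Z\subseteq U_t$. In the pairing model, explore $Y(Z)$ in breadth-first order, pairing all half-edges of its vertices. If $|Y(Z)|=N$, there are at least $3N/2$ pairings. As long as no vertex of $S_t\setminus\{y\}$ has been hit twice, each of them has at least two free half-edges. Each pairing then hits this set with probability at least $2(t-1)/(\Delta n)\geq\kappa/\Delta$.

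By Chernoff's bound, the probability that the first $\lceil N/2\rceil$ pairings take place, with no double hit and fewer than $\kappa N/(4\Delta)$ hits, is $e^{-\Omega(\kappa N)}$. After that many hits, each of the next $\lceil N/2\rceil$ pairings produces a double hit with probability $\Omega(\kappa N/n)$. Hence
\[
\Pr\left(|Y(Z)|=N\text{ and there is no double hit}\right)\leq2\exp\left(-\Omega(\kappa N^2/n)\right).
\]
The quantity $\kappa N^2/n$ is at least $\kappa NR^{-1.01}=\zeta R^{0.015}/55$, and also at least $n^{0.001}$. It therefore dominates the exponent in (\ref{entropy}). A union bound over the sets counted there, and over the at most $n^4$ values of $(t,R,y,N)$, proves part (A.).

\emph{Part (B.):} Here $T_r=o(R/r)$. So (\ref{marks}) gives $|Y(\{z\})|\geq R^{1.025}/100\geq n^{0.506}$, whereas $nR^{-1.01}\leq n^{0.502}$. \qed
\end{proof}

\subsection{The End of the First Round}

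\begin{lemma}\label{roundone}
Whp every player other than $h$ is adjacent to $h$ at the end of its turn in the first round.
\end{lemma}
\begin{proof}
Assume the conclusions of Lemmas \ref{middle} and \ref{double}. Suppose that the statement holds for the first $t$ turns, where $t_1\leq t<n$. So far only $h$ can have deleted an edge at $h$. If it has, let $y$ be the neighbor that it dropped. Otherwise let $y\neq h$ be arbitrary. The graph $G_t$ has the following properties.
\begin{itemize}
\item[(i)] Every vertex of $S_t\setminus\{y\}$ equals $h$ or is adjacent to $h$.
\item[(ii)] $G_t[U_t]=G_0[U_t]$, and each vertex of $S_t$ has lost at most one of its original edges to $U_t$.
\item[(iii)] All vertices other than $h$ have degree at most $\Delta'$.
\end{itemize}
Property (ii) holds because the players in $U_t$ have not moved, and the others have had one turn each. For (iii), note that the only players who may not have swapped to $h$ are $h$ itself, its original neighbors, and the target of its swap. So at most $\Delta+2$ swaps had a target other than $h$.

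Call $a(z)=\dist_{G_t}(h,z)$ the \emph{depth} of $z$, and let $D_R=\{z\in U_t:a(z)\geq R+3\}$. If $Z\subseteq D_R$, then by (ii) all vertices of $Y(Z)$ have depth at least 3. A vertex of $S_t\setminus\{y\}$ with two $G_0$-neighbors in $Y(Z)$ would still be adjacent to one of them, by (ii), and this contradicts (i). Lemma \ref{double}.A therefore gives, for $R_0-4\leq R\leq R_1$,
\begin{equation}\label{small}
|Y(Z)|<nR^{-1.01}\qquad\text{for every admissible }Z\subseteq D_R.
\end{equation}

Let $Z$ be a maximal subset of $D_R$ with pairwise $U_t$-distances more than $R$, so that $D_R\subseteq Y(Z)$. If $z\in Z$ is not long, its whole component in $G_0[U_t]$ lies in $Y(Z)$ and contains no other member of $Z$. As $G_t$ is connected, an edge of $G_t$ leaves this component. It ends at a vertex of $S_t$ of depth at least 2, which can only be $y$. By (iii), at most $\Delta'$ members of $Z$ are of this kind. So $Z$ is admissible, and $|D_R|<nR^{-1.01}$.

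Next, all depths are less than $5R_1$. Otherwise some shortest path to $h$ contains $R_1$ consecutive vertices that differ from $y$ and have depth at least $R_1+3$. By (i) and (ii) they form a shortest path in $G_0[U_t]$. Its first vertex is a long member of $D_{R_1}$, and then Lemma \ref{double}.B contradicts (\ref{small}).

The sets $D_R$ decrease with $R$, and the only vertex of $S_t$ that can have depth above 1 is $y$. Hence
\[
\sum_z(a(z)+2-R_0)_+\leq a(y)+\sum_{R\geq R_0-4}|D_R|\leq5R_1+\sum_{R=R_0-4}^{R_1}\frac n{R^{1.01}}+5R_1\frac n{R_1^{1.01}}=o(n).
\]
By Lemma \ref{attract}.C, if $u_{t+1}\neq h$, then $u_{t+1}$ is adjacent to $h$ after its turn. The lemma follows by induction. \qed
\end{proof}

\subsection{The Second Round}

It remains to deal with the one neighbor that $h$ itself may have dropped.

\begin{proof}[of Theorem \ref{main}]
Part A follows from Lemmas \ref{first} and \ref{roundone}, as in the proof of (iii) above. At the end of the first round, all degrees other than that of $h$ are at most $\Delta'$, and $h$ is adjacent to all other vertices, except possibly one vertex $y$. If there is no exception, the diameter is 2 and we are done. Otherwise $h$ dropped $y$ after the turn of $y$, so $y$ precedes $h$ in the order. Let $Q$ be the set of players that follow $h$. By our restriction on ties, whp $|Q|\geq\lambda$.

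We claim that every swap of the second round before the turn of $y$ deletes no edge at $h$ or at $y$, and has $y$ or a neighbor of $y$ as its target. Suppose that this has held so far, and let $u$ be the next player who swaps. All vertices other than $y$ are within distance 2 of $u$, through $h$. Since $u$ can improve and $y$ has a neighbor, $\dist(u,y)=3$. The cost of $u$ thus exceeds the lower bound $2(n-1)-\deg(u)$ by exactly 1, and the swap must bring all vertices within distance 2 of $u$. Its target is therefore $y$ or a neighbor of $y$. It deletes no edge at $y$, since $u$ is not adjacent to $y$.

The neighborhood of $y$ has only grown in this round, so $u$ has not been a target in it, and $\deg(u)\leq\Delta'$. No player of $Q$ has moved in this round, so every vertex other than $h$ has at most $\Delta'+1$ neighbors in $Q$. If $u$ dropped $h$, it would have at most $\Delta'(\Delta'+2)<|Q|$ vertices of $Q$ within distance 2. So $u$ keeps its edge to $h$, which proves the claim.

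At its turn, $y$ can bring all vertices within distance 2 by swapping any of its edges to $h$. Every option of minimum cost for $y$ therefore has this property. All other pairs of vertices remain within distance 2 through $h$. After this turn the graph has diameter 2 and $\deg(h)\geq n-2$, which proves part B. \qed
\end{proof}

\section{Conclusions and Future Work}\label{conclusions}

We considered best response dynamics in the sum version of the basic network creation game, started from a random graph with degrees between 3 and a constant. When the players take turns in a random order, whp they reach a socially optimal equilibrium within two rounds. On these inputs they meet neither the cycles of \cite{L11} nor inefficient equilibria such as those of \cite{ABGL26}. Instead they build, up to one edge, the spanning star that the local model of \cite{NPRS13} predicts.

Our result is asymptotic, and the proof gives no useful bound for moderate $n$. It does not cover initial graphs with vertices of degree 1 or 2, or with growing degrees. It also relies on each player moving once per round. If the active player is drawn independently at every step, players who are already adjacent to the hub move again and may create competing hubs, so a new argument is needed. Finally, it would be interesting to know whether the original game still converges from a random graph when, as in the limited query setting of \cite{NPRS13}, a player may examine only a few random targets per turn.

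\end{document}
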